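# An Unconditional Iteration Lower Bound for Permutation-Symmetric Methods for Convex Quadratic Programs with Simple Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove a lower bound on the number of rounds needed to minimize a strictly convex quadratic subject to simple bounds. It applies to deterministic methods built from entrywise functions, symmetric reductions and matrix inversions, acting on arrays with a bounded number of indices. Such a method sees the whole Hessian and may invert arbitrarily many matrices per round, but it cannot use the numbering of the variables. For each fixed $\delta>0$, all large $\kappa$ and all $\varepsilon\in[2^{-\kappa},1/4]$, there is a sparse problem with condition number at most $\kappa$ on which these methods need $\kappa^{1/2-\delta}\log(1/\varepsilon)$ rounds to reach accuracy $\varepsilon$. The accelerated gradient method therefore has the optimal exponent in this class. We also show that the same methods need $n^{1/4-\delta}$ rounds on some polynomially conditioned problems with $n$ variables. No complexity assumption is used.

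**Keywords:** quadratic programming, simple bounds, interior point methods, parallel complexity, lower bounds

## 1 Introduction

We study the number of iterations needed to solve

$$\min\ \tfrac12x^TAx+b^Tx,\qquad 0\le x\le u, \tag{1}$$

where $A$ is a symmetric $n\times n$ matrix with eigenvalues in $[1,\kappa]$ and $0<u_i\le1$. We call $x$ an *$\varepsilon$-solution* if $\|x-x^*\|_\infty\le\varepsilon$, where $x^*$ is the minimizer.

Without the bounds, one factorization solves the problem. With them, Newton-type methods factor a modification of $A$ at every iteration. Coleman and Hulbert [6] gave a superlinearly convergent method of this kind, intended for sparse and parallel computation. Its average iteration counts stay below 25 in tests with condition numbers from $1$ to $10^{12}$. The standard guarantees are far weaker. Accelerated projected gradient takes $O(\sqrt\kappa\log(n\kappa/\varepsilon))$ iterations [18], and path following takes $\sqrt n$ times a logarithmic factor [16]. One would like to know whether better use of linear algebra can guarantee a count that is polylogarithmic in $n$, $\kappa$ and $1/\varepsilon$.

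Earlier negative results are of three kinds. Oracle bounds give $\Omega(\sqrt\kappa\log(1/\varepsilon))$ matrix-vector products [17, 19], and there are parallel oracle bounds for general convex functions [4, 8]. They do not apply to a method that reads and inverts $A$. Lower bounds for interior point methods in linear programming concern particular step rules [21] or methods that follow a central path [1, 2, 7]. Finally, hardness results for linear programming [9, 13] cover all algorithms, but yield lower bounds only under unproved assumptions.

We prove an unconditional bound for methods with full access to the data. The restriction is symmetry, as defined in Section 1.1. For fixed $\delta>0$, large $\kappa$ and $2^{-\kappa}\le\varepsilon\le1/4$, symmetric methods of any fixed order need

$$\kappa^{1/2-\delta}\log(1/\varepsilon)$$

rounds on a problem with about $\kappa^2\log(1/\varepsilon)$ variables (Theorem 4.4). Accelerated projected gradient is itself symmetric. Thus, within this class, unlimited parallel factorizations do not improve the exponent of $\kappa$. In terms of the dimension we obtain $n^{1/4-\delta}$ rounds, both for (1) and for linear feasibility.

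The symmetry argument descends from the work of Cai, Fürer and Immerman [5] and from Hella's bijection game [12]. Fürer [10] used this approach to bound the number of rounds of graph refinement from below. Array languages like ours appear in [11], and linear programs can be solved symmetrically in polynomial time [3].

The difficulty is the conditioning. A direct encoding of such constructions as convex programs loses a constant factor of accuracy at each step, and so gives no bound beyond $\log(\kappa/\varepsilon)$. We instead encode $T$ steps with condition number close to $T^2$. Our variables are local distributions, as in Sherali and Adams [20]. The idea of controlling errors by conditioning on a random test comes from the analysis of no-signaling proofs by Kalai, Raz and Rothblum [14].

We define the methods and fix notation below. Section 2 constructs the problem, Section 3 locates its solution, and Section 4 proves the lower bounds. Section 5 lists what remains open.

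### 1.1 Symmetric methods

An *array of order $m$* is a real function on $\{1,\dots,n\}^m$. Fix $k\ge3$. A *symmetric method of order $k$* starts with $A$, $b$, $u$ and the identity matrix. It forms further arrays of order at most $k$ by three operations.

- **(E) Entrywise operation.** Form $Y(i_1,\dots,i_m)=\varphi(X_1(\cdot),\dots,X_p(\cdot))$, where $\varphi$ is any function. The arguments of each $X_j$ are taken from $i_1,\dots,i_m$ in a fixed pattern, with repetitions allowed.
- **(R) Reduction.** Form $Y(i_1,\dots,i_m)$ by applying any one function to the multiset $\{X(i_1,\dots,i_m,j):1\le j\le n\}$. Sums, maxima and medians are examples.
- **(M) Matrix operation.** View an array of order at most $k-1$ as a family of matrices in its first two indices. If all are nonsingular, invert each. If all are symmetric, one may instead apply any $\varphi:\mathbb R\to\mathbb R$ to their eigenvalues.

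A *round* consists of any finite number of operations (R) and (M) on arrays already available. Operations (E) are free before and after every round. The output is an array of order one.

Arithmetic is exact. The operations and functions may be chosen with full knowledge of the problem. In particular every scalar, such as an exact step length, is free.

A matrix product takes one round. An iteration of the Coleman–Hulbert algorithm takes $O(1)$ rounds with $k=3$. The same holds for accelerated projected gradient, the usual primal-dual and predictor-corrector interior point iterations, and Newton steps on a free set chosen by entrywise tests. Exact leverage scores, which underlie the weighted path following of [15], also take $O(1)$ rounds.

The model excludes random choices, tie-breaking by index and Gauss–Seidel sweeps. A Cholesky factor depends on the numbering, but the solution of a system computed from it does not, so that use is covered.

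### 1.2 Some notation and parameters

Logarithms are to base 2. Fix $k\ge3$ and $0<\delta<1/2$, and set

$$\lambda=\lceil20/\delta\rceil,\qquad D=20k\lambda,\qquad \ell=\lambda D,\qquad s=D^2=20k\ell .$$

Implied constants depend only on $k$ and $\delta$. We always take $\kappa$ large in terms of these two numbers, and $2^{-\kappa}\le\varepsilon\le1/4$.

Let $Q$ be the largest prime with $Q^{2\ell+21D}\le\kappa$, and put

$$B=\Big\lfloor\frac{Q}{32s^2D}\Big\rfloor,\quad T=B^\ell,\quad M=Q^{5D},\quad \Lambda=Q^{\ell+2}M,\quad \eta=\Lambda^{-3}.$$

Let $L$ be the largest integer with $\eta^{2(L-1)}\ge4\varepsilon$, and let $N=LT$. Bertrand's postulate gives $\kappa=O(Q^{2\ell+21D})$. It follows that

$$1\le L\le\log(1/\varepsilon)\le\kappa\le Q^{3\ell},\qquad L=\Omega\Big(\frac{\log(1/\varepsilon)}{\log\kappa}\Big),\qquad T=\Omega(\kappa^{1/2-\delta/2}). \tag{2}$$

Let $\mathbb F$ be the field with $Q$ elements and $V=\mathbb F^s$. A *form* is a linear map $V\to\mathbb F$. Our forms carry names, and a set of forms means a set of names, even when two names denote the same map.

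## 2 The construction

The variables will imitate marginals of a distribution on $V$. The linear term will say that, in one basis, this distribution is concentrated at zero. The problem must carry that fact through $N$ changes of basis.

Each change of basis can multiply an error by $s$. To prevent exponential growth, we carry out each stretch of changes separately for every value of a hash of the vector. Nonzero vectors rarely share a hash value with zero, so little of the error is exposed to amplification. We apply this device recursively.

**Forms.** For $t=0,\dots,N$, let $a^t=(a^t_{ij})_{0\le i,j<D}$ be an ordered basis of the space of forms. The bases are arbitrary until Section 4. For $\sigma=(\rho,\tau)\in\mathbb F^2$ define

$$r^t_{j\rho}=\sum_i\rho^ia^t_{ij},\qquad h^t_\sigma=\sum_j\tau^jr^t_{j\rho}.$$

For $t<N$, expand each member of $a^{t+1}$ in the basis $a^t$. Call the $s$ successive partial sums of each expansion the *partial sums at $t$*. These partial sums and the forms $a^t_{ij}$, $r^t_{j\rho}$, $h^t_\sigma$ are said to have *time* $t$.

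**Trees.** For each $m=1,\dots,L$ we build a tree. A node $\nu$ has a level $j$, an interval $[t,t+B^j]$, a set of forms $C_\nu$ called its *context*, and a weight $\pi_\nu=Q^{-2(\ell-j)}$. The root has level $\ell$, interval $[(m-1)T,mT]$ and empty context.

A node of level $j\ge1$ has *checkpoints* $t_\beta=t+\beta B^{j-1}$ for $0\le\beta\le B$. It has one child for each pair $(\beta,\sigma)$ with $0\le\beta<B$ and $\sigma\in\mathbb F^2$. This child has level $j-1$, interval $[t_\beta,t_{\beta+1}]$ and context $C_\nu\cup\{h^{t_\beta}_\sigma\}$.

The *list* of a node of positive level consists of all forms $a$, $r$ and $h$ at its checkpoints. The list of a node of level zero consists of $a^t$, $a^{t+1}$ and the partial sums at $t$. We write $V_\nu$ for the common kernel of $C_\nu$.

**Cells.** A *cell* is a pair $(\nu,S)$, where $S$ is a subset of the list of $\nu$ with $|S|\le D+3$. Its forms are $C_\nu\cup S$, and its *cosets* are the cosets in $V$ of their common kernel. The cell has one real variable for each coset, with weight $\pi_\nu$.

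**Equations.** A node $\nu$ owns the following links between cells:

1. a link from $(\nu,S)$ to $(\nu,S')$ whenever $S'\subsetneq S$;
2. a link from $(\nu,\{h^{t_\beta}_\sigma,a\})$ to $(\mu,\{a\})$ for each child $\mu=(\beta,\sigma)$ and each $a$ in $a^{t_\beta}$ or $a^{t_{\beta+1}}$.

In both cases, each coset $Z'$ of the second cell is a union of cosets of the first. The link contributes one equation for each $Z'$:

$$\sum_{Z\subseteq Z'}x_{\rm first}(Z)=x_{\rm second}(Z'). \tag{3}$$

The root cells with $S=\{a\}$ are *input cells* when $a$ belongs to the basis at the left end of the interval. They are *output cells* when $a$ belongs to the basis at the right end. Their variables form vectors $x_{\rm in}$ and $x_{\rm out}$, each indexed by triples $(i,j,c)$, where $c\in\mathbb F$ is the value of the form $a_{ij}$.

Given a vector $f$ with the same index set, the root also owns the equations $x_{\rm in}=f$. Let $f^\circ$ equal $1$ where $c=0$ and $0$ elsewhere.

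An equation has the weight of its owner $\nu$. It is *central* if its coset lies in $V_\nu$. All equations owned by the root are central.

**Lemma 2.1** *Each tree has at most $2Q^{3\ell}$ nodes, of total weight at most $2T$. Each node has at most $M$ cells and $M$ central equations, and each cell has at most $2\ell$ forms. An equation contains at most $M$ variables, and a variable occurs in at most $M$ equations. The numbers of variables and of equations in a tree are each at most $\kappa^2/2$.*

**Proof:** At depth $i$ there are $(BQ^2)^i$ nodes, each of weight $Q^{-2i}$. A list has at most $Q^3$ members, so a node has $O(Q^{3D+9})$ cells and links.

A cell has at most $\ell+D+3$ forms, and hence at most $Q^{\ell+D+3}$ cosets. At most $Q^{D+3}$ of these lie in any one coset of $V_\nu$. Thus an equation contains at most $Q^{D+3}+1$ variables, and a node has $O(Q^{4D+12})$ central equations. A variable occurs in one equation per link at its cell, and in at most one input equation. A tree has $O(Q^{4\ell+4D+12})$ variables and equations. All the bounds follow because $D>12$ and $Q$ is large. ■

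### 2.1 The quadratic program

For one tree, let $\operatorname{res}_\alpha(x,f)$ be the residual of equation $\alpha$, and set

$$\Phi(x;f)=\frac12\sum_v\pi_vx_v^2+\frac{\Lambda^2}2\sum_\alpha\pi_\alpha\operatorname{res}_\alpha(x,f)^2 .$$

Write $x^m$ and $\Phi_m$ for the variables and function of tree $m$. Set $f^0=f^\circ$. For $1\le m<L$, introduce a vector of variables $f^m$, regarded as $s$ further cells, each having one form $a^{mT}_{ij}$. With every variable restricted to $[0,1]$, we minimize

$$\Psi=\sum_{m=1}^L\eta^{4m-4}\Big[\Phi_m(x^m;f^{m-1})-\tfrac{\Lambda^2}2\|f^{m-1}\|_2^2\Big]+\sum_{m=1}^{L-1}\eta^{4m-2}\Big[\tfrac12\|f^m\|_2^2-(3x^m_{\rm out}-\mathbf 1)^Tf^m\Big]. \tag{4}$$

To obtain a problem of the form (1), express $2\Psi$ in the scaled variables

$$\eta^{2m-2}\sqrt{\pi_v}\,x^m_v\qquad\text{and}\qquad\eta^{2m-1}f^m, \tag{5}$$

and drop the constant term. There are at most $\kappa^2L$ variables. We pad to exactly $n=\lfloor\kappa^2\log(1/\varepsilon)\rfloor$ with variables $z\in[0,1]$. Each contributes $z^2$ to the objective and is a cell with no forms.

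**Lemma 2.2** *The resulting Hessian satisfies $I\preceq A\preceq\kappa I$ and has at most $\kappa^\delta$ nonzeros per row. The data are rationals of $O(\log(\kappa/\varepsilon))$ bits, and $0<u_i\le1$.*

**Proof:** In the variables (5), the diagonal block of the Hessian of $\Psi$ for $f^m$ is $I$. The block for $x^m$ is $I+\Lambda^2G^TG$, where the nonzero entries of $G$ have magnitude $\sqrt{\pi_\alpha/\pi_v}\in\{1,Q\}$. Lemma 2.1 gives $\|G\|_2\le QM$.

The remaining nonzero entries equal $-\eta\Lambda^2$ or $-3\eta$, with at most one of each kind per row. They form a symmetric matrix of norm at most $1/2$. Therefore

$$I\preceq A\preceq(3+2\Lambda^2Q^2M^2)I\preceq Q^{2\ell+21D}I\preceq\kappa I .$$

A row has at most $M^2+3\le\kappa^\delta$ nonzeros. The last assertions follow from (4), (5) and the choice of $L$. ■

## 3 The solution of the quadratic program

In this section we show that the output of the last tree is close to $f^\circ$. We begin with a single tree, the input $f=f^\circ$, and an arbitrary $x\ge0$.

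Let $\omega_\nu$ be the sum of the absolute residuals of the central equations of $\nu$. Define

$$W_\nu=\omega_\nu+Q^{-2}\sum_{\mu\text{ child of }\nu}W_\mu ,$$

so that $W_{\rm root}=\sum_\nu\pi_\nu\omega_\nu$.

Fix a node $\nu$. If $E\subseteq V$ is a union of cosets of the cell $(\nu,S)$, let $x_S[E]$ be the sum of that cell's variables over the cosets contained in $E\cap V_\nu$. For $g,h$ in the list of $\nu$, put

$$p(g)=x_{\{g\}}[g\ne0],\qquad p(g;h)=x_{\{g,h\}}[g\ne0,\ h=0],\qquad P_\nu(t)=\sum_{i,j}p(a^t_{ij}).$$

The first lemma lets us treat these numbers as probabilities when few independent forms are involved.

**Lemma 3.1** *Let each $E_i$ be an event $\{g\ne0\}$ or $\{g\ne0,h=0\}$, and let $p_i$ be the corresponding number. Suppose that all the forms involved lie in the span of a set $S_0$ of at most $D+1$ forms from the list. If $\sum_ic_i\mathbf 1_{E_i}\ge0$ on $V$, then*

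$$\sum_ic_ip_i\ge-2\omega_\nu\sum_i|c_i| .$$

**Proof:** Let $S_i$ contain the one or two forms defining $E_i$. Then $(\nu,S_0\cup S_i)$ is a cell. The event $E_i$ is a union of cosets of $(\nu,S_i)$, and also of $(\nu,S_0)$. Summing central equations (3) shows that both $p_i$ and $x_{S_0}[E_i]$ are within $\omega_\nu$ of $x_{S_0\cup S_i}[E_i]$. Finally, $\sum_ic_ix_{S_0}[E_i]\ge0$ because $x\ge0$. ■

Write $X\lesssim Y$ for $X\le Y+O(\omega_\nu)$. Lemma 3.1 gives

$$p(g)\lesssim p(h)+p(g;h). \tag{6}$$

If $g$ is in the span of $g_1,\dots,g_d$ with $d\le D$, it also gives

$$p(g)\lesssim\sum_ip(g_i),\qquad p(g;h)\lesssim\sum_ip(g_i;h). \tag{7}$$

Next we show that the hashes detect nearly all of the error.

**Lemma 3.2** *Let $t$ be a checkpoint of $\nu$, and let $H(t)=\operatorname{avg}_\sigma p(h^t_\sigma)$. Then*

$$\operatorname{avg}_\sigma\sum_{i,j}p(a^t_{ij};h^t_\sigma)\lesssim\frac{2D}QP_\nu(t),\qquad H(t)\lesssim P_\nu(t),\qquad P_\nu(t)\lesssim2sH(t).$$

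**Proof:** We omit $t$ and write $a=a_{ij}$. If $a(e)\ne0$, then $\rho\mapsto r_{j\rho}(e)$ is a nonzero polynomial of degree less than $D$. Lemma 3.1 with $S_0=\{a_{0j},\dots,a_{D-1,j}\}$ gives

$$\operatorname{avg}_\rho p(a;r_{j\rho})\lesssim(D/Q)\,p(a).$$

Likewise, if $r_{j\rho}(e)\ne0$, then $\tau\mapsto h_{(\rho,\tau)}(e)$ has fewer than $D$ roots. Taking $S_0=\{a,r_{0\rho},\dots,r_{D-1,\rho}\}$ gives

$$\operatorname{avg}_\tau p(a;h_{(\rho,\tau)})\lesssim p(a;r_{j\rho})+(D/Q)\,p(a).$$

Averaging over $\rho$ and summing over $i,j$ proves the first claim. Two applications of (7) prove the second. By (6) and the first claim, $P_\nu\lesssim sH+(2D/Q)P_\nu$. The third claim follows since $Q\ge4D$. ■

We can now prove that the amplification across a node does not depend on the length of its interval.

**Lemma 3.3** *There are constants $c_0,\dots,c_\ell$, independent of $Q$, such that every node $\nu$ of level $j$ with interval $[t,t']$ satisfies*

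$$P_\nu(t')\le4sP_\nu(t)+c_jQW_\nu .$$

**Proof:** At level zero, apply (7) along the partial sums. This gives $p(a)\lesssim P_\nu(t)$ for every $a$ in $a^{t+1}$, and so $P_\nu(t+1)\lesssim sP_\nu(t)$.

Now let $j\ge1$. Consider a child $\mu=(\beta,\sigma)$, and write $h=h_\sigma^{t_\beta}$ and $h'=h_\sigma^{t_{\beta+1}}$. By (6) and two applications of (7),

$$p(h')\lesssim p(h)+\sum_{a\in a^{t_{\beta+1}}}p(a;h).$$

We have $V_\mu=V_\nu\cap\ker h$. For $a$ in either endpoint basis of $\mu$, the links of the second kind therefore show that $p(a;h)$, computed at $\nu$, is within $\omega_\nu$ of $p(a)$, computed at $\mu$. The induction hypothesis for $\mu$ yields

$$p(h')\lesssim p(h)+4s\sum_{a\in a^{t_\beta}}p(a;h)+c_{j-1}QW_\mu .$$

Average over $\sigma$ and use the first and third claims of Lemma 3.2:

$$H(t_{\beta+1})\lesssim\Big(1+\frac{16s^2D}Q\Big)H(t_\beta)+c_{j-1}Q\operatorname{avg}_\sigma W_{(\beta,\sigma)} .$$

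Our choice of $B$ gives $(1+16s^2D/Q)^B\le\exp(1/2)<2$. Also $\sum_\beta\operatorname{avg}_\sigma W_{(\beta,\sigma)}\le W_\nu$. Hence

$$H(t')\le2H(t)+2c_{j-1}QW_\nu+O(B\omega_\nu).$$

Finally, use $P_\nu(t')\lesssim2sH(t')$, $H(t)\lesssim P_\nu(t)$ and $B\omega_\nu\le QW_\nu$. ■

**Corollary 3.4** *For $f=f^\circ$ and every $x\ge0$, we have $\|x_{\rm out}-f^\circ\|_\infty=O(QW_{\rm root})$.*

**Proof:** The input equations show that $P_{\rm root}\le\omega_{\rm root}$ at the left endpoint. By Lemma 3.3, the output variables with $c\ne0$ have sum $O(QW_{\rm root})$.

Every input and output cell is linked to $(\text{root},\emptyset)$, which has a single variable. The variables of each output cell therefore sum to within $3\omega_{\rm root}$ of $1$. This gives the bound for $c=0$. ■

It remains to apply this estimate to each tree in turn.

**Theorem 3.5** *The minimizer of (4) satisfies $\|x^L_{\rm out}-f^\circ\|_\infty\le1/8$.*

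**Proof:** First let $\bar x$ minimize $\Phi(\cdot\,;f^\circ)$ over the unit box for one tree. Consider the point that is $1$ on the coset of zero in every cell and $0$ elsewhere. It satisfies all the equations, so by Lemma 2.1 its objective value is at most $TM$. Thus $\sum_\alpha\pi_\alpha\operatorname{res}_\alpha^2\le2TM/\Lambda^2$ at $\bar x$.

The central equations have total weight at most $2TM$. The Cauchy–Schwarz inequality gives

$$W_{\rm root}\le2TM/\Lambda\le2Q^{-2}.$$

By Corollary 3.4, $\|\bar x_{\rm out}-f^\circ\|_\infty\le1/16$ for large $Q$.

At the minimizer of (4), each block of variables is optimal when the others are fixed. Suppose that $f^{m-1}=f^\circ$, as holds for $m=1$. Then $x^m$ minimizes

$$\Phi_m(x;f^\circ)-3\eta^2(f^m)^Tx_{\rm out}$$

over the box, with the last term absent if $m=L$.

The function $\Phi_m$ is 1-strongly convex in the norm $(\sum_v\pi_vx_v^2)^{1/2}$, and output variables have weight one. The linear term therefore moves the minimizer by at most $3\eta^2\sqrt{sQ}\le1/16$ in this norm. Hence $\|x^m_{\rm out}-f^\circ\|_\infty\le1/8$.

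If $m<L$, then $f^m$ is the projection onto the unit box of

$$3x^m_{\rm out}-\mathbf 1+\eta^2\Lambda^2x^{m+1}_{\rm in}.$$

This vector exceeds $1$ where $c=0$ and is negative elsewhere. So $f^m=f^\circ$, and the induction continues. ■

## 4 The lower bound

In this section we show that a symmetric method needs many rounds to distinguish the variables of a final output cell. We first choose the bases.

**Lemma 4.1** *The bases $a^0,\dots,a^N$ can be chosen with the following property. Take at most $k$ cells and an integer $\theta$ that is not the time of any of their forms. Then the span of their forms with time less than $\theta$ meets the span of their forms with time greater than $\theta$ only in zero.*

**Proof:** Choose the bases independently and uniformly. The names attached to the cells do not depend on this choice. Fix the cells and $\theta\in[0,N]$, since other values of $\theta$ are trivial. Let $U_-$ and $U_+$ be the two spans, generated by $d_-$ and $d_+$ names. Then $d_-+d_+\le2k\ell$.

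The space $U_-$ depends only on $a^0,\dots,a^\theta$, while $U_+$ depends only on the later bases. So the two spaces are independent.

Applying one invertible linear map to all the later bases applies that map to every form of time greater than $\theta$, including the partial sums. Hence all nonzero forms are equally likely to lie in $U_+$, each with probability at most $Q^{d_+-s}$. It follows that

$$\Pr[U_-\cap U_+\ne\{0\}]\le Q^{2k\ell-s}.$$

By (2) and Lemma 2.1, the cells carry at most $Q^{7\ell}$ different sets of names, and there are at most $Q^{4\ell}$ values of $\theta$. Since $s=20k\ell$, the total probability of failure is at most $Q^{9k\ell+4\ell-20k\ell}<1$. ■

Fix such bases. A vector $e\in V$ permutes the variables by translating the cosets in each cell. We write $v\mapsto v+e$ for this permutation. The variable $v+e$ depends only on $v$ and on the values at $e$ of the forms of its cell.

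Say that $e$ is *$\theta$-silent* at $v$ if every form of the cell of $v$ with time at most $\theta$ vanishes at $e$. An array $X$ is *$\theta$-invariant* if

$$X(v_1+e,\dots,v_m+e)=X(v_1,\dots,v_m)$$

whenever $e$ is $\theta$-silent at all of $v_1,\dots,v_m$. This property persists when $\theta$ increases.

Translations permute the equations and preserve the weights, so they leave $A$, $u$ and $I$ unchanged. The vector $b$ is constant on every cell except the input cells of the first tree. A translation that is $0$-silent at a variable of such a cell fixes that variable. Thus **all the initial arrays are $0$-invariant**.

The next lemma shows that invariance is lost slowly. Let $\Delta=2k\ell+1$.

**Lemma 4.2** *Operation (E) preserves $\theta$-invariance. Operation (R), applied to a $\theta$-invariant array, gives a $(\theta+\Delta)$-invariant array.*

**Proof:** The first claim is immediate from the definition. For the second, let $X$ have order $m+1\le k$, and let $e$ be $(\theta+\Delta)$-silent at $v_1,\dots,v_m$.

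Fix any cell $\Gamma$. Together with the cells of the $v_i$, it has at most $2k\ell$ forms. Some integer $\theta'\in(\theta,\theta+\Delta]$ is therefore not the time of any of them. By Lemma 4.1 there is $e_\Gamma\in V$ at which those with time less than $\theta'$ vanish, and those with time greater than $\theta'$ take the same values as at $e$.

The forms of the $v_i$ with time less than $\theta'$ vanish at $e$ as well. Hence $v_i+e_\Gamma=v_i+e$ for every $i$. Moreover, $e_\Gamma$ is $\theta$-silent at the $v_i$ and at every variable $w$ of $\Gamma$. Consequently

$$X(v_1+e,\dots,v_m+e,\,w+e_\Gamma)=X(v_1,\dots,v_m,w).$$

As $\Gamma$ ranges over all cells, the maps $w\mapsto w+e_\Gamma$ combine into a permutation of the variables. The two multisets being reduced are therefore equal. ■

Matrix operations add only a logarithmic factor.

**Lemma 4.3** *Every array available after $R$ rounds is $\theta$-invariant for $\theta=R\Delta(\lceil\log n\rceil+1)$.*

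**Proof:** We replace each operation (M) by operations (E) and (R). For a family of matrices $X$ stored in an array of order at most $k-1$, all powers $X^0,\dots,X^n$ can be formed in $\lceil\log n\rceil$ rounds of matrix products. These products use arrays of order at most $k$. One more round gives the traces of the powers, and the traces determine the eigenvalues.

By the Cayley–Hamilton theorem, $X^{-1}$ is a polynomial in $X$ of degree less than $n$, with coefficients determined by the eigenvalues. By interpolation, the same holds for $\varphi(X)$ when $X$ is symmetric. So one operation (E) completes the replacement. Now apply Lemma 4.2. ■

We are ready to prove the main theorem.

**Theorem 4.4** *Fix $k\ge3$ and $0<\delta<1/2$. For all sufficiently large $\kappa$ and all $\varepsilon\in[2^{-\kappa},1/4]$, there is a problem (1) with $n=\lfloor\kappa^2\log(1/\varepsilon)\rfloor$ variables on which every symmetric method of order $k$ needs at least*

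$$\kappa^{1/2-\delta}\log(1/\varepsilon)$$

*rounds to produce an $\varepsilon$-solution. The Hessian has at most $\kappa^\delta$ nonzeros per row, and the data are rationals of $O(\log(\kappa/\varepsilon))$ bits.*

**Proof:** Take the problem of Section 2.1 with the bases of Lemma 4.1. Lemma 2.2 gives the stated properties of the data.

Suppose that $R\Delta(\lceil\log n\rceil+1)<N$. An output cell of the last tree has just one form, and its time is $N$. Every $e$ is thus $\theta$-silent there for $\theta<N$. Translations act transitively on this cell, so Lemma 4.3 shows that every vector available after $R$ rounds is constant on it.

By Theorem 3.5 and the scaling (5), two entries of $x^*$ in this cell differ by at least $\frac34\eta^{2(L-1)}\ge3\varepsilon$. No vector that is constant on the cell is an $\varepsilon$-solution.

A successful method therefore has $R\ge N/(\Delta(\lceil\log n\rceil+1))$. Since $n\le\kappa^3$, the estimates (2) give

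$$R=\Omega\Big(\frac{\kappa^{1/2-\delta/2}\log(1/\varepsilon)}{\log^2\kappa}\Big),$$

which exceeds the stated bound for large $\kappa$. ■

On problems of this size, accelerated projected gradient needs $O(\sqrt\kappa\log(\kappa/\varepsilon))$ rounds, so the exponent $1/2$ is exact. The theorem also survives unlimited preprocessing of $A$ and $u$ into arrays of order at most $k$, provided the preprocessing commutes with renumbering. Such arrays are unchanged by every translation, and so are $0$-invariant.

Taking $\varepsilon=1/4$ and $\kappa=\sqrt{n/2}$ gives a bound in terms of the dimension.

**Corollary 4.5** *Fix $k$ and $\delta$ as above. For all large $n$, there is a problem (1) with condition number at most $\sqrt n$ and $O(\log n)$-bit data on which every symmetric method of order $k$ needs $n^{1/4-\delta}$ rounds to produce a $1/4$-solution.*

The argument also applies to a system $Ex=d$, $x\ge0$. Here arrays are indexed by the disjoint union of the rows and columns of $E$. The initial arrays are $E$ and $d$ (extended by zeros), the indicator of the rows, and the identity.

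**Corollary 4.6** *Fix $k$ and $\delta$ as above. For all large $n$, there is a system $Ex=d$, $x\ge0$, with entries in $\{0,\pm1\}$, with $n$ rows and columns in total, and with a zero-one solution. Every symmetric method of order $k$ needs $n^{1/4-\delta}$ rounds to find $x\ge0$ with $\|Ex-d\|_1\le1/n$.*

**Proof:** Use the parameters of Corollary 4.5, so that $L=1$. Take the unweighted equations of the tree with input $f^\circ$, padded with zero rows. Any $x$ as in the statement has $W_{\rm root}\le1/n$. By Corollary 3.4, it is not constant on an output cell.

The equations of a link are indexed by the cosets of its second cell. Regard them as another cell with the same forms. Treat the input equations likewise, and each zero row as a cell with no forms. Lemma 4.1 still holds, and the initial arrays are $0$-invariant. The proof of Theorem 4.4 now applies. ■

## 5 Conclusions

For deterministic symmetric methods of fixed order, the worst-case number of rounds for (1) has exponent exactly $1/2$ in the condition number. This holds with full access to the Hessian, exact line searches, and any number of factorizations per round. In particular, no change of scaling, barrier or line search within this class, and no hybrid of such methods, has an iteration bound polylogarithmic in $n$, $\kappa$ and $1/\varepsilon$.

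Two questions remain. Our exponent $1/4$ in the dimension does not match the exponent $1/2$ of path following, and we have not closed this gap. The proof also relies on exact symmetry, so it gives no bound for randomized methods or for methods that use the numbering of the variables. An unconditional polynomial lower bound for all parallel algorithms with polynomial work would separate P from NC. Methods that use randomness only through linear sketches may be a more accessible next case.
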